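\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,natbib,algorithm,algpseudocode,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\x}{\bm{x}}
\newcommand{\one}{\mathbf{1}}
\def\P{\mathbb{P}}
\def\S{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{When Is the Two-Stage Algorithm Minimax Optimal?\\
A Sharp Threshold for Moment Estimation Under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under covariate shift, the moments of an unknown function are commonly estimated in two stages. The function is learned from noiseless source data, and the plug-in estimate is then calibrated by a reweighted average of residuals. A learning rate $r_n$ gives the error $n^{-1/2}r_n$, which is known to be optimal for specific smoothness classes. In this paper, we determine when it is optimal in general. Fix any source distribution and any bounded convex class whose minimax learning rate $r_n$ is the same in $L^1$ and $L^2$ and varies regularly with index $-\lambda$. If $\lambda>1/2$, we prove that the two-stage algorithm is minimax optimal, up to a constant factor, over targets with bounded likelihood ratio. This holds for the mean and, under a mild nondegeneracy condition, for all moments and smooth integral functionals. The threshold is sharp. For every $\lambda<1/2$ we construct a class on which every two-stage estimator has error at least of order $n^{-1/2-\lambda}$, while a median estimator finds the mean under every target at rate $1/n$, up to logarithms. For $\lambda=0$, this class cannot be learned at all.
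\end{abstract}

\section{Introduction}\label{sec:intro}

Under \textit{covariate shift}, labels are collected under a source distribution $\P^\circ$, while the quantity of interest is defined under a target distribution $\P^\ast$. A basic example is the moment $I^q_f:=\E_{\bm X\sim\P^\ast}[f^q(\bm X)]$ of a function $f$ that is observed exactly at $n$ independent source points. The standard estimator has two stages. It fits $\hat f$ on one half $\S_1$ of the data, and calibrates on the other half $\S_2$ with the likelihood ratio $w=d\P^\ast/d\P^\circ$:
\begin{equation}\label{eq:twostage}
\hat H^q(\S):=\E_{\bm X\sim\P^\ast}\big[\hat f^q(\bm X)\big]+\frac2n\sum_{(\x_i,y_i)\in\S_2}w(\x_i)\big(y_i^q-\hat f^q(\x_i)\big).
\end{equation}
Calibration turns an $L^2$ error $r_n$ for the function into an error $n^{-1/2}r_n$ for the moment.

\citet{zhang} asked whether an optimal function estimator can be calibrated into an optimal estimator of the target functional. Extending \citet{blanchet}, they gave a positive answer for Sobolev classes on the cube, up to logarithmic factors. Their lower bound, like the classical one of \citet{bakhvalov}, hides small bumps between the design points. It therefore says little about why the two-stage algorithm should be optimal, or about what happens for other classes and other sources. There is also reason for doubt, since an estimator of one number need not learn a whole function. This leads to the question of the present paper:

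\medskip
\textit{For a given source distribution and a given function class, can a moment be estimated faster than by learning the function and calibrating?}
\medskip

We study this question for convex classes on an arbitrary probability space. Let $R^q_n$ be the minimax risk for $I_f^q$ under the least favorable target with $w\le B$. The source is fixed, both distributions are known, and the estimator may be tailored to the target. Our results are the following.

\medskip
\underline{Contribution I}: \textbf{A minimax lower bound for every convex class and every source}. Let $e_n$ be the $L^1(\P^\circ)$ entropy numbers of the class. Theorem~\ref{thm:lower} is a non-asymptotic inequality between $R_n^q$ and $e_n$. It implies that, for every $\alpha>1/2$,
$$
R^q_n\lesssim n^{-1/2-\alpha}\quad\Longrightarrow\quad e_n\lesssim n^{-\alpha}.
$$
No smoothness, locality or Hilbert structure is assumed, and no logarithm is lost.

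\medskip
\underline{Contribution II}: \textbf{The two-stage algorithm is always optimal above a threshold}. Suppose that the minimax rate for learning $f$ is $r_n$ in both $L^1$ and $L^2$, where $r_n$ is regularly varying with index $-\lambda$. If $\lambda>1/2$, then
$$
R^q_n\asymp n^{-1/2}\,r_n ,
$$
and any rate-optimal first stage attains this bound for all targets (Theorem~\ref{thm:main}). The same is true for smooth integral functionals (Corollary~\ref{cor:smooth}), which addresses a question in the conclusion of \citet{zhang}.

\medskip
\underline{Contribution III}: \textbf{A faster algorithm below the threshold}. For each $0\le\lambda<1/2$ we give a convex class with learning rate $n^{-\lambda}$ on which
$$
\text{every two-stage estimator has risk}\gtrsim n^{-1/2-\lambda},\qquad\text{but}\qquad R_n^1\lesssim n^{-1}\log^{7/2}n
$$
(Theorem~\ref{thm:counter}). For $0<\lambda<1/2$ there is a polynomial gap for every higher moment as well. For the mean, we obtain the exact range of possible exponents of $R_n^1$ at each $\lambda>0$. It is the interval $[\lambda+\frac12,\ \max\{1,\lambda+\frac12\}]$ (Corollary~\ref{cor:exponents}).

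\medskip
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:minimax} contains the lower bound and its attainability, and Section~\ref{sec:counter} the faster algorithm. Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in the appendix.

\section{Related Work}\label{sec:related}

\textbf{Covariate shift.} Reweighting by the likelihood ratio is the standard correction \citep{shimodaira}. Minimax rates under bounded ratios are known for kernel regression \citep{ma}, and root-$n$ estimators of target means are available for noisy labels and unknown densities \citep{holzmann}. The work closest to ours is \citet{zhang}, from which we take the noiseless model, the class of targets and the estimator \eqref{eq:twostage}.

\textbf{Two-stage algorithm.} In Monte Carlo integration, \eqref{eq:twostage} is the method of learned control variates \citep{oates}. Its optimality has been proved class by class \citep{bakhvalov,novak,blanchet}. \citet{krieg} proves the upper bound $n^{-1/2}r_n$ for general Hilbert balls, and notes that it need not be optimal when the design is chosen for a single measure. \citet{bach} bounds the error of kernel quadrature from below by taking the worst weight function, as we do. His criterion lets the integrand depend on the nodes, so the factor $n^{-1/2}$ does not arise. General lower bounds for randomized methods on convex sets concern the recovery of $f$, or of a fixed high-dimensional image of it \citep{heinrich,kunsch,knu1,knu2}. They give nothing for a single integral, which has rank one. We know of no earlier matching lower bound for arbitrary convex classes under a fixed source, and of no earlier appearance of the threshold in this problem.

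\textbf{Techniques.} Our proofs borrow from sketching and from convex geometry. Lemma~\ref{lem:packing} adapts the superposition of codewords at geometric scales that \citet{doba} used for sparse recovery, and Lemma~\ref{lem:carl} has the form of the inequality of \citet{carl}. Lemma~\ref{lem:lewis} is a version of the change of density of \citet{lewis}; see also \citet{blm}. Repeated halving of the dimension is a device of V.~Milman, and an exponent $1/2$ of the same origin appears in the comparison of entropy and volume by \citet{milmanpisier}. The estimator of Section~\ref{sec:counter} is built on Count-Sketch \citep{charikar}. The symmetry and weak correlation of Count-Sketch errors were exploited by \citet{minton}.

\section{Notation and Setup}\label{sec:setup}

\textbf{Notation.} Let $(\Omega,\P^\circ)$ be any probability space. We write $Pg:=\int g\,d\P^\circ$, and $\|\cdot\|_p$ for the norm of $L^p(\P^\circ)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants that do not depend on $n$; they never hide logarithms. For a set $A$, a seminorm $\|\cdot\|$ and an integer $m\ge0$, the \emph{entropy number} is
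$$
e_m(A,\|\cdot\|):=\inf\{\delta: A\text{ is a union of at most }2^m\text{ sets of diameter at most }\delta\}.
$$
The \emph{Kolmogorov width} $d_m(A)$ is the infimum of $\sup_{f\in A}\dist_{L^2}(f,V)$ over subspaces $V\subset L^2$ of dimension at most $m$.

\textbf{Problem Setup.} We observe $\S=\{(\x_i,y_i)\}_{i=1}^n$, where the $\x_i$ are i.i.d.\ from $\P^\circ$ and $y_i=f(\x_i)$. The function $f$ lies in a known class $\F$ of measurable functions. The order $q\in\mathbb N$ and the bound $B>1$ are fixed. Estimators are measurable and may be randomized. In \eqref{eq:twostage}, one observation is discarded if $n$ is odd.

\begin{definition}[Minimax risks]
Let $\T_B:=\{w:0\le w\le B,\ Pw=1\}$. For $n\ge0$ and $p\in\{1,2\}$, put
$$
R_n^q:=\sup_{w\in\T_B}\ \inf_{\hat H}\ \sup_{f\in\F}\ \E\big|\hat H(\S)-P(wf^q)\big|,
\qquad
L_n^{(p)}:=\inf_{\hat f}\ \sup_{f\in\F}\ \big(\E\|\hat f-f\|_p^p\big)^{1/p}.
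$$
\end{definition}

Both risks are nonincreasing in $n$. A general lower bound needs the supremum over targets, because a convex class may have the same mean throughout under one particular target.

\begin{assumption}[Function Class]\label{ass:class}
The class $\F$ is convex, and $|f|\le U$ for all $f\in\F$ and some $U<\infty$. If $q\ge2$, then some $f_0\in\F$ satisfies $|f_0|\ge c_0>0$ on $\Omega$.
\end{assumption}

\section{Minimax lower bound and its attainability}\label{sec:minimax}

Section~\ref{subsec:lower} bounds the risk from below by metric entropy. Section~\ref{subsec:attain} shows that the two-stage algorithm attains this bound, and Section~\ref{subsec:smooth} goes beyond moments.

\subsection{Minimax lower bound}\label{subsec:lower}

\begin{theorem}[Minimax Lower Bound for Convex Classes]\label{thm:lower}
Let Assumption~\ref{ass:class} hold and let $\frac12<\alpha\le\beta$. There is $c>0$, depending only on $\alpha,\beta,q,B$ and $c_0$, such that for all $n\ge1$,
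\begin{equation}\label{eq:lower}
\sup_{k\ge1}\ \min\Big\{\Big(\frac kn\Big)^{\alpha},\Big(\frac kn\Big)^{\beta}\Big\}\,\sqrt k\,R^q_{k-1}\ \ge\ c\;e_n(\F,\|\cdot\|_1).
\end{equation}
\end{theorem}

If $\sqrt k\,R^q_k$ decays like a power whose exponent lies between $\alpha$ and $\beta$, then \eqref{eq:lower} reads $R_n^q\gtrsim n^{-1/2}e_n$. In particular, a class on which a moment can be estimated at rate $n^{-1-\varepsilon}$ under every target must be totally bounded.

\textbf{Proof Sketch.} Exact labels can carry unlimited information, so Fano's inequality does not apply directly. Convexity lets us superpose many packings at geometrically decreasing scales, and then each label reveals only a bounded number of bits per scale. Next, all targets share one sample. By Grothendieck's theorem, the estimators for different targets therefore control the entropy of every Euclidean image of $\F\subset L^1$. After a change of density, an $N$-dimensional subspace of $L^1$ can be measured by such an image at the cost of a factor $\sqrt N$. This is the source of the factor $\sqrt k$ in \eqref{eq:lower}. It remains to bring the dimension down to order $n$. We halve it repeatedly with Pisier's regular ellipsoids, and the losses are summable when $\alpha>1/2$.

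\subsection{Attainability}\label{subsec:attain}

\begin{assumption}[Learning Rate]\label{ass:rate}
We have $L_n^{(1)}\asymp L_n^{(2)}\asymp r_n$, where $r_n>0$ is regularly varying with index $-\lambda\le0$.
\end{assumption}

Typical rates are $r_n=n^{-\lambda}(\log 2n)^{\mu}$. The assumption concerns only the size of the learning risk. The learner may be linear or not, and nothing is required of its form. The agreement of the two norms means that the error of learning is not carried by rare events.

\begin{theorem}[Optimality of the Two-Stage Algorithm]\label{thm:main}
Let Assumptions~\ref{ass:class} and~\ref{ass:rate} hold. If the first stage satisfies $|\hat f|\le U$ and $\sup_{f\in\F}\E\|\hat f-f\|_2^2\lesssim r_n^2$, then
\begin{equation}\label{eq:upper}
\sup_{w\in\T_B}\sup_{f\in\F}\E\big|\hat H^q(\S)-I_f^q\big|\lesssim n^{-1/2}r_n .
\end{equation}
Moreover, $R_n^q\asymp n^{-1/2}r_n$ in each of the following cases:
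\begin{enumerate}
\item[(a)] $\lambda>1/2$;
\item[(b)] $\lambda>0$ and $d_n(\F)\lesssim r_n$.
\end{enumerate}
\end{theorem}

Case (a) is the main result. Case (b) shows that, for $0<\lambda\le1/2$, the algorithm can fail only on classes that are learned faster than linear spaces approximate them. The lower bound on $L^{(1)}_n$ is used only through its consequence $e_n(\F,\|\cdot\|_1)\gtrsim r_n$, which may be assumed in its place. We add three comments.

\textbf{A single target.} The minimax risk for $P(uf^q)$ is a continuous seminorm in the bounded function $u$, and $\T_B$ spans the bounded functions. Hence the uniform boundedness principle applies. In cases (a) and (b), for every positive sequence $\varepsilon_n=o(n^{-1/2}r_n)$ there is one target, independent of $n$, whose risk is not $O(\varepsilon_n)$.

\textbf{Sampling strategy.} The proof of Theorem~\ref{thm:lower} uses only that the labels are $n$ random linear functionals of $f$, chosen independently of $f$ and of the target. So the lower bounds in both theorems remain true if $R_n^q$ is replaced by its infimum over all such designs. In cases (a) and (b), stratified or quasi-Monte Carlo sampling cannot improve on the rate obtained from i.i.d.\ data.

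\textbf{An example.} Let $\F$ be the unit ball of the $L^2$ Sobolev space of mixed smoothness $s\in\mathbb N$ on the $d$-torus, with uniform source, and let $r_n=n^{-s}(\log 2n)^{s(d-1)}$. Then $L_n^{(2)}\lesssim r_n$ \citep[Example 1 and Remark 1]{krieg} and $e_n(\F,\|\cdot\|_1)\gtrsim r_n$ \citep[Chapter 6]{dtu}. Theorem~\ref{thm:main} gives $R_n^q\asymp n^{-s-1/2}(\log n)^{s(d-1)}$ for every $q$. Without a shift, a suitable design removes the logarithm for the mean \citep{ullrich}. Under covariate shift, no design shared by all targets does.

\subsection{Smooth functionals}\label{subsec:smooth}

For $\varphi:\R\to\R$, define $R_n^\varphi$ and the two-stage estimator by replacing $y^q$ with $\varphi(y)$.

\begin{corollary}[Smooth Integral Functionals]\label{cor:smooth}
Let $\F$ be convex and uniformly bounded, and let Assumption~\ref{ass:rate} hold with $\lambda>1/2$. Suppose that $\varphi'$ is locally Lipschitz and that $\inf_\Omega|\varphi'(f_0)|>0$ for some $f_0\in\F$. Then $R_n^\varphi\asymp n^{-1/2}r_n$, and the two-stage estimator attains this rate.
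\end{corollary}

\section{A Faster Algorithm Below the Threshold}\label{sec:counter}

We now show that $1/2$ cannot be lowered in Theorem~\ref{thm:main}(a). The example is a linear model with a weighted $\ell^1$ constraint, in which some covariate vectors are much sparser than others.

\textbf{Construction Procedure.} A covariate is $\x=(J,Z_1,Z_2,\dots)$. Under $\P^\circ$, the level $J$ equals $j\ge0$ with probability $p_j:=1/((j+1)(j+2))$. Given $J=j$, the $Z_k$ are independent; each is a uniform random sign with probability $2^{-j}$ and is $0$ otherwise. For $0\le\lambda<1/2$, put $\sigma_k:=(\log_2 2k)^{-\lambda}$ and
$$
\F_\lambda:=\Big\{f_\theta=2+\sum_{k\ge1}\theta_kZ_k:\ \sum_{k\ge1}\frac{|\theta_k|}{\sigma_k}\le1\Big\}.
$$
This class is convex and its members take values in $[1,3]$, so Assumption~\ref{ass:class} holds.

Algorithm~\ref{alg:median} estimates $P(uf)$ for any $|u|\le1$. The target mean is obtained by taking $u=w/B$ and multiplying by $B$. The median of an even number of values is the midpoint of the middle two.

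\begin{algorithm}[t]
\caption{Median Estimator for $\F_\lambda$ (for large $n$)}\label{alg:median}
\begin{algorithmic}[1]
\State \textbf{Input:} data $(\x_i,y_i)_{i=1}^n$ with $\x_i=(J_i,Z_{i1},Z_{i2},\dots)$, and a weight $|u|\le1$.
\State Let $j$ be the largest integer with $np_j2^{-j}\ge4\ln n$.
\State Let $b_k:=P(uZ_k)$ and $A:=\{k:|b_k|>1/n\}$.
\State For $k\in A$, let $D_k:=\{i:J_i=j,\ Z_{ik}\ne0\}$.
\State Let $\tilde\theta_k$ be the median of $Z_{ik}(y_i-2)$ over $i\in D_k$, or $0$ if $D_k$ is empty.
\State \textbf{Output:} $2Pu+\sum_{k\in A}b_k\tilde\theta_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Failure of the Two-Stage Algorithm]\label{thm:counter}
Let $0\le\lambda<1/2$ and $\F=\F_\lambda$.
\begin{enumerate}
\item[(i)] Assumption~\ref{ass:rate} holds with $r_n=n^{-\lambda}$.
\item[(ii)] For every $q$, every target with $w\ge c>0$ and every first stage, even one that depends on $w$, the estimator \eqref{eq:twostage} satisfies $\sup_{f\in\F}\E|\hat H^q(\S)-I_f^q|\gtrsim c\,n^{-1/2-\lambda}$.
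\item[(iii)] Algorithm~\ref{alg:median} gives $R_n^1\lesssim n^{-1}\log^{7/2}n$. For $q\ge2$, we have $R_n^q\lesssim n^{-1}\log^{7/2}n+n^{-1/2-2\lambda}$.
\end{enumerate}
\end{theorem}

\textbf{Proof Sketch.} To learn $f$, one must find the active coordinates among exponentially many candidates. A given target, however, is appreciably correlated with at most $n^2$ coordinates. On the sparse covariate vectors, each of these is rarely disturbed by a large coefficient, so a median recovers it to accuracy about $1/n$. The errors of different medians are nearly uncorrelated and do not accumulate. The coordinates that cannot be found act as occasional outliers. A median ignores them, whereas the average in \eqref{eq:twostage} pays for their full variance.

\begin{corollary}[Attainable Exponents]\label{cor:exponents}
Under Assumptions~\ref{ass:class} and~\ref{ass:rate}, the exponent $\iota:=\sup\{a:R_n^q\lesssim n^{-a}\}$ satisfies
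$$
\lambda+\tfrac12\ \le\ \iota\ \le\ \max\{1,\ \lambda+\tfrac12\}.
$$
For $q=1$ and $0<\lambda<1/2$, every value in this interval occurs.
\end{corollary}

\begin{remark}
Convexity cannot be dropped from Theorem~\ref{thm:main}(a). Fix any $\lambda>0$, let $Z_1,Z_2,\dots$ be independent random signs, and take the functions $2^{-j\lambda}Z_k$ with $j\ge0$ and $2^{2^j}\le k<2^{2^{j+1}}$. The labels reveal $j$ and $n$ further bits. They identify $k$ with probability at least $1-2^{-n/2}$ if $2^{j+1}\le n/2$, and with average probability at most $2^{-n}$ if $2^j\ge2n$. So Assumption~\ref{ass:rate} holds with $r_n=n^{-\lambda}$. By Bessel's inequality, at most $B/\varepsilon^2$ indices satisfy $|P(wZ_k)|>\varepsilon$. Comparing only these with the data, and returning $0$ if none matches, gives risk at most $\varepsilon+2B\varepsilon^{-2}2^{-n}$. Hence $R_n^1\lesssim2^{-n/3}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

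Under Assumptions~\ref{ass:class} and~\ref{ass:rate}, the learning rate decides whether the optimality of the two-stage algorithm is guaranteed. If the class can be learned at a rate polynomially faster than $n^{-1/2}$, then calibrating an optimal learner is minimax optimal, whatever the class and the source. At polynomially slower rates, the algorithm can lose a power of $n$, up to nearly $\sqrt n$.

Several questions remain. At $\lambda=1/2$ we determine the exponent but not the exact order. When the $L^1$ and $L^2$ learning rates differ, Theorem~\ref{thm:lower} still applies but need not match \eqref{eq:upper}. We also do not cover unbounded classes, such as those in the rare-event regime of \citet{blanchet} and \citet{zhang}. Finally, we take the likelihood ratio to be known and do not track the dependence on $B$.

\appendix
\section{Appendix}

The letter $C$ denotes constants that may change from line to line. We use three elementary properties of entropy numbers.
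\begin{itemize}
\item[(E1)] If $\|\cdot\|\le\sum_j\|\cdot\|_{(j)}$ and $\sum_jk_j\le m$, then $e_m(A,\|\cdot\|)\le\sum_je_{k_j}(A,\|\cdot\|_{(j)})$. To see this, intersect the covers.
\item[(E2)] $e_m(A-A)\le2e_{\lfloor m/2\rfloor}(A)$. To see this, take differences of the covering sets.
\item[(E3)] $e_m(A)\le2\sup_Ge_m(G)$, where $G$ ranges over the finite subsets of $A$. Indeed, if $e_m(A)>2r$, a greedy choice gives $2^m+1$ points at mutual distances greater than $r$.
\end{itemize}

\subsection{Auxiliary Lemmas}

Let $R_n^\pm:=\sup_{|u|\le1}\inf_{\hat H}\sup_{f\in\F}\E|\hat H(\S)-P(uf)|$ be the risk for the mean with signed weights.

\begin{lemma}[Reduction to Signed Weights]\label{lem:signed}
Under Assumption~\ref{ass:class}, $R_n^\pm\le C(q,B,c_0)\,R_n^q$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Estimators based on the same sample can be added and scaled, so the minimax risk for $P(uf^q)$ is a seminorm in $u$. Let $a=\frac12\min\{1,B-1\}$. If $|u|\le1$, then $w=1+a(u-Pu)$ and the constant $1$ both lie in $\T_B$, and $u=(w-1)/a+Pu$. Hence $P(uf^q)$ has minimax risk at most $(1+2/a)R_n^q$. This settles $q=1$.

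For $q\ge2$, consider the polynomial
$$
\psi(t)=P\big[uf_0^{1-q}\,(f_0+t(f-f_0))^q\big].
$$
For $t\in[0,1]$, the function $f_0+t(f-f_0)$ lies in $\F$, and its labels can be computed from those of $f$. So $\psi(t)$ has minimax risk at most $c_0^{1-q}(1+2/a)R_n^q$. Finally, $qP[u(f-f_0)]=\psi'(0)$ is a linear combination of $\psi(0),\psi(1/q),\dots,\psi(1)$, with coefficients that depend only on $q$.
\end{proof}

In the next two lemmas, $\F$ is convex, $\Lambda$ is a linear map from its span to a normed space, and
$$
\epsilon_n:=\inf_{\hat\Lambda}\sup_{f\in\F}\E\|\hat\Lambda(\S)-\Lambda f\|.
$$

\begin{lemma}[Packing Bound for Exact Labels]\label{lem:packing}
Let $G\subset\F$ be finite, with $r\le\|\Lambda g-\Lambda g'\|\le4r$ for all distinct $g,g'\in G$. If $r>8\epsilon_n$, then $|G|\le2^{8n+2}$.
\end{lemma}

\begin{proof}
Assume $|G|\ge2$, and fix an estimator with risk below $r/8$. Let $h_0=\sum_{g\in G}\nu_gg$, where $\nu$ is uniform on the probability simplex. Let $g_1,g_2,\dots$ be uniform on $G$. Take all these variables to be independent of each other and of the design, and put
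$$
h_j:=\tfrac{15}{16}\,g_j+\tfrac1{16}\,h_{j-1}\in\conv G\subset\F .
$$
Then $\|\Lambda h_j-\Lambda g_j\|\le r/4$. Apply the estimator to the labels of $h_j$, and decode to the nearest point of $\Lambda G$. By Markov's inequality, the estimation error is below $r/4$ with probability at least $1/2$. On that event the decoder returns $g_j$.

Now fix the design $\vec\x=(\x_1,\dots,\x_n)$. Let $s_j(\vec\x)$ be the conditional probability that $g_j$ is decoded correctly, so that $\E s_j\ge1/2$. Let $Th=(h(\x_1),\dots,h(\x_n))$. The polytope $T(\conv G)$ has some dimension $k\le n$. Suppose that $k\ge1$. The vector $Th_0$ is a linear image of a uniform point in a simplex, so it has a bounded density on the affine hull of the polytope. By induction, so does every $Th_j$. The differential entropies $H_j$ of $Th_j$, measured in bits, are therefore finite. They are bounded above by the logarithm of the volume of the polytope. Given $g_j$, the vector $Th_j$ is a translate of $Th_{j-1}/16$. Hence the mutual information is
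$$
I(g_j;Th_j)=H_j-H_{j-1}+4k .
$$
Summing over $j$ gives $\limsup_{L\to\infty}\frac1L\sum_{j\le L}I(g_j;Th_j)\le4n$. This bound is trivial if $k=0$.

Fano's inequality gives $s_j(\vec\x)\log_2|G|\le I(g_j;Th_j)+1$. Since $s_j\le1$, the reverse Fatou lemma yields
$$
\frac12\le\E\Big[\limsup_{L\to\infty}\frac1L\sum_{j\le L}s_j(\vec\x)\Big]\le\frac{4n+1}{\log_2|G|},
$$
which is the claim.
\end{proof}

\begin{lemma}[From Risk to Entropy]\label{lem:carl}
For $\gamma>0$ and $m\ge1$,
$$
e_{m-1}(\F,\|\Lambda\cdot\|)\le C_\gamma\max_{1\le k\le m}(k/m)^\gamma\epsilon_{k-1}.
$$
\end{lemma}

\begin{proof}
Write $e_l=e_l(\F,\|\Lambda\cdot\|)$. The triangle inequality gives $e_0\le2\epsilon_0$. Let $n\ge1$ and $\delta>\max\{e_l,32\epsilon_n\}$, and cover $\F$ by $2^l$ subsets of diameter at most $\delta$. By Lemma~\ref{lem:packing} with $r=\delta/4$, a maximal $\delta/4$-separated subset of any one of them has at most $2^{10n}$ points. The balls of radius $\delta/4$ around these points cover it. Therefore
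$$
e_{l+10n}\le\max\{e_l/2,\ 16\epsilon_n\}.
$$
Let $m_i=10\lceil\gamma\rceil(2^i-1)$. Applying the last inequality $\lceil\gamma\rceil$ times with $n=2^i$ gives $e_{m_{i+1}}\le\max\{2^{-\gamma}e_{m_i},16\epsilon_{2^i}\}$. Put $\Gamma=\max_{1\le k\le m}k^\gamma\epsilon_{k-1}$. By induction, $e_{m_i}\le16\cdot2^{\gamma(1-i)}\Gamma$ whenever $m_i\le m-1$. The largest such $i$ satisfies $m\le20\lceil\gamma\rceil2^i$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We rely on two published results. Write $\delta_1,\dots,\delta_M$ for the standard basis of $\R^M$.

\begin{lemma}[Grothendieck and Pietsch; {\citealp[Theorems 1.13 and 2.12]{djt}}]\label{lem:groth}
There is an absolute constant $K_G$ with the following property. Let $v$ be a linear map from $\R^M$ to a Euclidean space, with $\|v\delta_i\|\le a$ for all $i$. Then there is a probability measure $\pi$ on $\{-1,1\}^M$ such that $\|vz\|\le K_G\,a\int|\langle z,s\rangle|\,d\pi(s)$ for all $z\in\R^M$.
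\end{lemma}

\begin{lemma}[Regular Ellipsoids; {\citealp[Corollary 7.16]{pisier}}]\label{lem:pisier}
For every $\alpha'>1/2$ there is $c_1\ge2$ with the following property. Every symmetric convex body $K\subset\R^N$ admits a centered ellipsoid $\mathcal E$ such that, for all $t\ge1$, at most $\exp(c_1Nt^{-1/\alpha'})$ translates of $t\mathcal E$ suffice to cover $K$, and at most that many translates of $tK$ suffice to cover $\mathcal E$.
\end{lemma}

\begin{lemma}[Halving the Dimension]\label{lem:halve}
Let $\alpha'>1/2$. Let $K$ be a compact symmetric convex subset of a Euclidean space of even dimension $N$, and let $\delta>0$ satisfy $e_N(K)\le\delta$. Then there is a subspace $V$ of dimension $N/2$ with
$$
e_k\big(K,\dist(\cdot,V)\big)\le C_{\alpha'}\Big(\frac N{k+1}\Big)^{\alpha'}\delta\qquad(0\le k\le N).
$$
\end{lemma}

\begin{proof}
Add the ball of radius $\delta$ to $K$. It suffices to treat the resulting convex body, still called $K$, for which $e_N(K)\le3\delta$. Take $\mathcal E$ from Lemma~\ref{lem:pisier}, and put $t_k=(2c_1N/(k+1))^{\alpha'}\ge1$. At $t=t_k$, both covering numbers are at most $\lfloor e^{(k+1)/2}\rfloor\le2^k$. In particular, $e_{2N}(\mathcal E)\le3t_N\delta\le C\delta$.

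Let $V$ be spanned by the $N/2$ longest axes of $\mathcal E$, and let $s$ be the smallest of the corresponding semi-axes. Then $\mathcal E\cap V$ contains a ball of $V$ of radius $s$. A set lies in a ball whose radius is its diameter, so comparing volumes in $V$ gives $s^{N/2}\le2^{2N}e_{2N}(\mathcal E)^{N/2}$. Hence $s\le C\delta$. Every point of $\mathcal E$ is within $s$ of $V$. Thus each of the $2^k$ translates of $t_k\mathcal E$ that cover $K$ has diameter at most $2t_ks$ in the seminorm $\dist(\cdot,V)$.
\end{proof}

For $\rho\in(0,\infty)^M$, let $\|z\|_\rho^2:=\sum_iz_i^2/\rho_i$. If $\sum_i\rho_i\le1$, then $\|z\|_{\ell^1}\le\|z\|_\rho$ by the Cauchy--Schwarz inequality.

\begin{lemma}[Change of Density]\label{lem:lewis}
Let $V\subset\R^M$ have dimension $N$, and let $\rho^0\in(0,\infty)^M$ and $\kappa>0$. There is $\rho\ge\rho^0$ with $\sum_i\rho_i\le\sum_i\rho_i^0+\kappa$ such that the $\|\cdot\|_\rho$-orthogonal projection $\Pi$ onto $V$ satisfies $\|\Pi\delta_i\|_\rho^2\le N/\kappa$ for all $i$.
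\end{lemma}

\begin{proof}
Assume $N\ge1$. Let $\phi_1,\dots,\phi_M\in\R^N$ be the rows of a matrix whose columns are a basis of $V$, and let $\Sigma(\rho)=\sum_i\phi_i\phi_i^\top/\rho_i$. Then
$$
a_i:=\|\Pi\delta_i\|_\rho^2=\frac{\phi_i^\top\Sigma(\rho)^{-1}\phi_i}{\rho_i^2}=-\frac{\partial}{\partial\rho_i}\log\det\Sigma(\rho),
\qquad \sum_i\rho_ia_i=N .
$$
Minimize $\log\det\Sigma(\rho)+(N/\kappa)\sum_i\rho_i$ over $\rho\ge\rho^0$. A minimizer exists, because $\log\det\Sigma(\rho)\ge\text{const}-N\log\max_i\rho_i$. At a minimizer we have $a_i\le N/\kappa$ for all $i$, with equality if $\rho_i>\rho_i^0$. Since $\sum_i\rho_ia_i=N$, the coordinates with $\rho_i>\rho_i^0$ have total mass at most $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define
$$
\eta(m):=\max_{1\le k\le m}\Big(\frac km\Big)^\beta\sqrt k\,R^\pm_{k-1},
\qquad
\Theta:=\sup_{k\ge1}\min\Big\{\Big(\frac kn\Big)^\alpha,\Big(\frac kn\Big)^\beta\Big\}\sqrt k\,R^\pm_{k-1}.
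$$
By Lemma~\ref{lem:signed} and (E3), it suffices to prove $e_n(G,\|\cdot\|_1)\le C\Theta$ for every finite $G\subset\F$, with $C=C(\alpha,\beta)$. The choice $u=\operatorname{sign}(f-g)$ shows that $\F$ has $L^1$ diameter at most $2R_0^\pm$. So we may assume $n\ge3$ and $R_0^\pm>0$. Treating $k\le n$ and $k>n$ separately gives
\begin{equation}\label{eq:eta}
\eta(m)\le6^{\beta-\alpha}(n/m)^\alpha\,\Theta\qquad(m\ge n/6).
\end{equation}

\emph{Step 1: Euclidean images.} Let $\Omega_1,\dots,\Omega_M$ be the cells of positive probability in the partition generated by the sets $\{g>g'\}$, for $g,g'\in G$. Put $Dg=(P(g\one_{\Omega_i}))_{i\le M}$. Then $\|Dg-Dg'\|_{\ell^1}=\|g-g'\|_1$ for $g,g'\in G$. Let
$$
K:=\conv(DG)-\conv(DG)\subset D(\F-\F).
$$
This set is compact, convex and symmetric, and it contains a translate of $DG$. So $e_n(G,\|\cdot\|_1)\le e_n(K,\|\cdot\|_{\ell^1})$.

Let $v$ be a linear map into a Euclidean space with $\max_i\|v\delta_i\|\le a$, and take $\pi$ from Lemma~\ref{lem:groth}. For a sign vector $s$, we have $\langle Df,s\rangle=P(u_sf)$ with $u_s=\sum_is_i\one_{\Omega_i}$. Define $\Lambda f=(P(u_sf))_s\in L^1(\pi)$. All its coordinates can be estimated from the same sample, so $\epsilon_k\le R_k^\pm$. Lemma~\ref{lem:carl} with $\gamma=\beta+\frac12$ and (E2) now give
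\begin{equation}\label{eq:images}
e_m(K,\|v\,\cdot\|)\le C\,a\,m^{-1/2}\,\eta(m)\qquad(m\ge1).
\end{equation}

\emph{Step 2: A chain of subspaces.} Choose $l\ge0$ with $3\cdot2^l\le n<6\cdot2^l$. After appending empty cells, which does not affect Step 1, we may assume that $M=2^L$ with $L\ge l$. Fix $\alpha'\in(\frac12,\alpha)$. Then fix $\kappa\in(0,1)$ so small that $\zeta:=(1-\kappa)^{-1/2}<2^{\alpha-\alpha'}$.

Start with $V_L=\R^M$ and the uniform probability vector $\rho^{L+1}$. For $j=L,L-1,\dots,l$, suppose that we have a subspace $V_j$ of dimension $2^j$ and a positive vector $\rho^{j+1}$ of mass at most $1$. Lemma~\ref{lem:lewis} with $\rho^0=(1-\kappa)\rho^{j+1}$ gives a vector $\rho^j$ of mass at most $1$. Write $\|\cdot\|_{(j)}$ and $\dist_j$ for its norm and distance, and $\Pi_j$ for the corresponding projection onto $V_j$. Then
$$
\|\cdot\|_{(j)}\le\zeta\|\cdot\|_{(j+1)},\qquad\max_i\|\Pi_j\delta_i\|_{(j)}\le(2^j/\kappa)^{1/2}.
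$$
By \eqref{eq:images} with $v=\Pi_j$ and $m=2^j$,
\begin{equation}\label{eq:proj}
e_{2^j}(\Pi_jK,\|\cdot\|_{(j)})\le C\eta(2^j).
\end{equation}
If $j>l$, apply Lemma~\ref{lem:halve} to $\Pi_jK\subset V_j$. This gives a subspace $V_{j-1}\subset V_j$ of dimension $2^{j-1}$ such that the seminorm $\chi_j(z):=\dist_j(\Pi_jz,V_{j-1})$ satisfies
\begin{equation}\label{eq:chi}
e_k(K,\chi_j)\le C\Big(\frac{2^j}{k+1}\Big)^{\alpha'}\eta(2^j)\qquad(0\le k\le2^j).
\end{equation}
Every projection is applied to the original set $K$. The constants in \eqref{eq:proj} and \eqref{eq:chi} are therefore the same for all $j$.

\emph{Step 3: Summation.} For $j>l$ and $z\in\R^M$,
$$
\dist_{j-1}(z,V_{j-1})\le\zeta\dist_j(z,V_{j-1})\le\zeta\big(\dist_j(z,V_j)+\chi_j(z)\big).
$$
Since $\dist_L(z,V_L)=0$, iterating this inequality gives
$$
\|z\|_{\ell^1}\le\|z\|_{(l)}\le\|\Pi_lz\|_{(l)}+\sum_{i=1}^{L-l}\zeta^i\chi_{l+i}(z).
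$$
Apply (E1) with the index $2^l$ for the first term and the index $k_i=\lfloor2^l/i^2\rfloor$ for $\chi_{l+i}$. These indices sum to at most $3\cdot2^l\le n$, and $k_i+1\ge2^l/i^2$. By \eqref{eq:proj}, \eqref{eq:chi} and \eqref{eq:eta},
$$
e_n(K,\|\cdot\|_{\ell^1})\le C\eta(2^l)+C\sum_{i\ge1}\zeta^i(2^ii^2)^{\alpha'}\eta(2^{l+i})
\le C\Theta\Big(1+\sum_{i\ge1}i^{2\alpha'}\big(\zeta2^{\alpha'-\alpha}\big)^i\Big).
$$
The series converges by the choice of $\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that a class which is hard to learn in the sense of Assumption~\ref{ass:rate} has large entropy.

\begin{lemma}[From Learning to Entropy]\label{lem:learn}
For all $m,n\ge1$,
$$
L^{(1)}_{2m}\le e_n(\F,\|\cdot\|_1)+C\,(n/m)^{1/4}L_m^{(2)}.
$$
Consequently, Assumption~\ref{ass:rate} implies $e_n(\F,\|\cdot\|_1)\gtrsim r_n$.
\end{lemma}

\begin{proof}
Fix $\delta>e_n(\F,\|\cdot\|_1)$ and a $\delta$-net $\mathcal N\subset\F$ with at most $2^n$ elements. Fix $\ell>L_m^{(2)}$ and $\tau>0$. From the first $m$ observations, compute $\hat f$ with $\E\|\hat f-f\|_2^2\le\ell^2$. For a function $g$, let $\bar g$ be its pointwise projection onto the interval $[\hat f-\tau,\hat f+\tau]$. Then
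$$
|\bar g-\bar f|\le\min\{|g-f|,2\tau\},\qquad|\bar f-f|\le|\hat f-f|^2/\tau .
$$
The values of $\bar f$ at the other $m$ design points are known. Choose $g^\ast\in\mathcal N$ to minimize the empirical mean of $|\bar g-\bar f|$ over these points. By Hoeffding's maximal inequality, the expected largest deviation of these empirical means from $\|\bar g-\bar f\|_1$ is at most $C\tau\sqrt{n/m}$. Hence
$$
\E\|\overline{g^\ast}-f\|_1\le\delta+C\tau\sqrt{n/m}+\ell^2/\tau .
$$
The choice $\tau=\ell(m/n)^{1/4}$ proves the inequality.

Now let $m=Tn$. Since $r_{2m}\asymp r_m$, we obtain $e_n\ge(c-CT^{-1/4})\,r_{Tn}$, where $c>0$ and $C$ do not depend on $T$. Fix a large integer $T$ and use $r_{Tn}\asymp r_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\S_1$, the estimator \eqref{eq:twostage} is unbiased, and its variance is at most
$$
\frac2n\|w(f^q-\hat f^q)\|_2^2\le\frac2n(BqU^{q-1})^2\|f-\hat f\|_2^2.
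$$
This proves \eqref{eq:upper}. A suitable first stage exists, because clipping to $[-U,U]$ does not increase the error. In particular,
\begin{equation}\label{eq:apriori}
\sqrt k\,R^q_{k-1}\le Cr_k\qquad(k\ge1).
\end{equation}

(Case a) Choose $\frac12<\alpha<\lambda<\beta$, and put $\omega(t)=\min\{t^\alpha,t^\beta\}$. Theorem~\ref{thm:lower} and Lemma~\ref{lem:learn} give
\begin{equation}\label{eq:sup}
\sup_k\ \omega(k/n)\sqrt k\,R_{k-1}^q\ge c\,r_n .
\end{equation}
Potter's bounds \citep[Theorem 1.5.6]{bgt} state that $r_k/r_n\le C_\varepsilon(k/n)^{-\lambda}\max\{k/n,n/k\}^{\varepsilon}$ for every $\varepsilon>0$. Together with \eqref{eq:apriori}, they show that the $k$-th term in \eqref{eq:sup} is at most $C\min\{k/n,n/k\}^{\varepsilon}r_n$ for some $\varepsilon>0$. Hence there is an integer $T$, independent of $n$, such that all terms with $k\notin[n/T,Tn]$ are below $cr_n/2$. So some $k\in[n/T,Tn]$ satisfies $R^q_{k-1}\gtrsim n^{-1/2}r_n$. Take $n=T(m+1)$. Then $k-1\ge m$, and monotonicity gives $R_m^q\gtrsim m^{-1/2}r_m$.

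(Case b) Fix $\beta>\lambda$. We use the notation of Step 1 in Appendix~\ref{app:lower}, without empty cells. That step is valid for every $\beta>0$. Let $N\ge1$, and let $V\subset L^2$ be a subspace of dimension at most $N$ with $\sup_{f\in\F}\dist_{L^2}(f,V)\le d$. Apply Lemma~\ref{lem:lewis} to $DV$, with $\rho_i^0=\P^\circ(\Omega_i)/2$ and $\kappa=1/2$. By the Cauchy--Schwarz inequality, $\|Dg\|_\rho\le\sqrt2\|g\|_2$ for every $g\in L^2$. Hence, for $g,g'\in G$,
$$
\|g-g'\|_1\le\|D(g-g')\|_\rho\le\|\Pi D(g-g')\|_\rho+2\sqrt2\,d .
$$
Use \eqref{eq:images} with $v=\Pi$ and $a=\sqrt{2N}$, and then (E3), to obtain
$$
e_n(\F,\|\cdot\|_1)\le C\sqrt{N/n}\;\eta(n)+C\,d_N(\F).
$$
Since $\lambda>0$, Lemma~\ref{lem:learn} lets us fix an integer $T_0$ such that, for $N=T_0n$ and large $n$, the last term is at most half of the left side. Then $\eta(n)\gtrsim r_n$. By Lemma~\ref{lem:signed}, this is \eqref{eq:sup} with $\omega(t)=t^\beta$ and the supremum restricted to $k\le n$. The proof ends as in Case a.
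\end{proof}

\subsection{Proof of Corollary~\ref{cor:smooth}}

\begin{proof}
The upper bound follows as for \eqref{eq:upper}, since $\varphi$ is Lipschitz on bounded intervals.

For the lower bound, fix $t\in(0,1)$ so small that $|\varphi'(g)|\ge c>0$ on $\Omega$ for all $g\in\F':=(1-t)f_0+t\F\subset\F$. The class $\F'$ satisfies Assumption~\ref{ass:rate} with the same $r_n$. By Lemma~\ref{lem:carl}, applied to its inclusion in $L^2$, it is totally bounded in $L^2$. Round a rate-optimal learner to a finite $r_n$-net of $\F'$. From $n$ labels of $g\in\F'$, this produces an estimate $\hat g\in\F'$ that takes finitely many values and satisfies $\E\|\hat g-g\|_2^2\lesssim r_n^2$. For $|u|\le1$, Taylor's formula gives
$$
P(ug)=P(u\hat g)+P\Big[\frac{u}{\varphi'(\hat g)}\big(\varphi(g)-\varphi(\hat g)\big)\Big]+O\big(\|g-\hat g\|_2^2\big).
$$
The weight $u/\varphi'(\hat g)$ is bounded by $1/c$. By the first paragraph of the proof of Lemma~\ref{lem:signed}, the middle term can be estimated from $n$ further labels with minimax risk at most $CR_n^\varphi$. Applying Theorem~\ref{thm:main}(a) to $\F'$ with $q=1$, we get
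$$
n^{-1/2}r_n\lesssim R^1_{2n}(\F')\le B\,R^\pm_{2n}(\F')\lesssim R_n^\varphi+r_n^2 .
$$
Since $\lambda>1/2$, we have $r_n^2=o(n^{-1/2}r_n)$, and the lower bound follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}

The $Z_k$ are orthogonal and bounded by $1$, and every admissible $\theta$ has $\|\theta\|_{\ell^1}\le1$. Apply Khintchine's inequality conditionally on $(|Z_k|)_k$ for the upper bound, and on the event $\{J=0\}$ of probability $1/2$ for the lower bound. This gives
\begin{equation}\label{eq:khintchine}
\|f_\theta-f_{\theta'}\|_p\asymp\|\theta-\theta'\|_{\ell^2}\qquad(p=1,2,4).
\end{equation}

\begin{proof}[Proof of (i)]
Let $N=2^{8n+3}$. The functions $2+\sigma_NZ_k$, $k\le N$, lie in $\F_\lambda$. Their mutual $L^1$ distances are all equal, and are at least $\sigma_N/2$. Lemma~\ref{lem:packing} gives $L_n^{(1)}\ge\sigma_N/16\gtrsim n^{-\lambda}$.

For the upper bound, enumerate a countable subset $\F^0\subset\F_\lambda$ that is dense in the uniform norm. Let $\hat f$ be its first element that fits all labels to within $1/n$. Write $P_n$ for the empirical mean. Then
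$$
\|\hat f-f\|_1\le\frac1n+W,\qquad W:=\sup_{g\in\F^0}\big|(P_n-P)|g-f|\big| .
$$
Let $S_k=|\frac1n\sum_i\varepsilon_iZ_{ik}|$, where the $\varepsilon_i$ are independent random signs. Symmetrization and the contraction principle give $\E W\le C\,\E\sup_k\sigma_kS_k$. By Hoeffding's inequality and a union bound, the variable $Y:=\sup_kS_k\sqrt{n/\log_2 2k}$ has expectation at most $C$. Since $S_k\le1$ and $2\lambda\le1$,
$$
\sigma_kS_k\le\sigma_kS_k^{2\lambda}\le Y^{2\lambda}n^{-\lambda}.
$$
So $\E W\lesssim n^{-\lambda}$. The Efron--Stein inequality gives $\operatorname{Var}W\le C/n$. By \eqref{eq:khintchine},
\begin{equation}\label{eq:pilot}
\E\|\hat f-f\|_4^2\lesssim n^{-2\lambda}.
\end{equation}
In particular, $L^{(1)}_n\le L_n^{(2)}\lesssim n^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $n=2m$, and let $\Delta$ be the worst-case risk of the two-stage estimator. Put $g=w(f^q-\hat f^q)$. The error is $P_mg-Pg$, where $P_m$ averages over $\S_2$. For i.i.d.\ centered variables $X_1,\dots,X_m$, symmetrization, Khintchine's inequality and the Cauchy--Schwarz inequality give
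$$
\E\Big|\sum_iX_i\Big|\ge\frac1{\sqrt8}\,\E\Big(\sum_iX_i^2\Big)^{1/2}\ge\sqrt{m/8}\;\E|X_1| .
$$
Applying this conditionally on $\S_1$ yields $\E\|g-Pg\|_1\le\sqrt{8m}\,\Delta$.

The function $h=\hat f^q+(P_mg)/w$ can be computed from the data, and $w(f^q-h)=g-P_mg$. Since $f\ge1$, the learner $\tilde f=\max\{h,1\}^{1/q}$ satisfies $|\tilde f-f|\le|h-f^q|$. Therefore $L_n^{(1)}\le c^{-1}(\sqrt{8m}+1)\Delta$, and (i) completes the proof.
\end{proof}

\begin{proof}[Proof of (iii)]
We first analyze Algorithm~\ref{alg:median}. Put $t=2^{-j}$ and $\mu=np_jt$. Consecutive values of $p_j2^{-j}$ differ by a factor of at most $6$, so $4\ln n\le\mu\le24\ln n$. Also $j\le\log_2n$, and hence $t\lesssim n^{-1}\log^3n$. Bessel's inequality gives $\sum_kb_k^2\le1$, so the set $A$ is finite.

Let $\xi_k=(\tilde\theta_k-\theta_k)\one\{D_k\ne\emptyset\}$. If $D_k\neq\emptyset$, then $\xi_k$ is the median of the variables
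$$
Z_{ik}\sum_{l\ne k}\theta_lZ_{il},\qquad i\in D_k .
$$
They are bounded by $1$. Given $D_k$, they are independent and have mean absolute value at most $t$. So each exceeds $16t$ in absolute value with probability at most $1/16$. If $|\xi_k|>16t$, then at least half of them do, which has conditional probability at most $2^{|D_k|}16^{-|D_k|/2}=2^{-|D_k|}$. Since $|D_k|$ is binomial with mean $\mu$,
\begin{equation}\label{eq:median}
\P\big(|\xi_k|>16t\ \text{ or }\ D_k=\emptyset\big)\le\E\,2^{-|D_k|}\le e^{-\mu/2}\le n^{-2}.
\end{equation}
In particular, $\E\xi_k^2\le256t^2+n^{-2}$.

Now let $k\ne l$. Replace $Z_{ik}$ by $-Z_{ik}$ for all $i$, and recompute the labels. This preserves the law of the sample and the sets $D_k$ and $D_l$, and it turns $\xi_k$ into $-\xi_k$. It turns $\xi_l$ into some $\xi_l'$. The median is $1$-Lipschitz in the maximum norm, so
$$
|\xi_l-\xi_l'|\le2|\theta_k|\,\one\{D_k\cap D_l\ne\emptyset\}.
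$$
Moreover, $\P(D_k\cap D_l\ne\emptyset)\le np_jt^2=\mu t$. Since $\E\xi_k\xi_l=-\E\xi_k\xi_l'$, it follows from \eqref{eq:median} that
$$
|\E\xi_k\xi_l|=\tfrac12\big|\E\,\xi_k(\xi_l-\xi_l')\big|\le|\theta_k|\,(16\mu t^2+n^{-2}).
$$
Sum over $k$ and use $\|\theta\|_{\ell^1}\le1$. Every absolute column sum of the symmetric matrix $(\E\xi_k\xi_l)_{k,l\in A}$ is then at most $C(\mu t^2+n^{-2})\lesssim n^{-2}\log^7n$. The same bound holds for its operator norm, so
$$
\E\Big(\sum_{k\in A}b_k\xi_k\Big)^2\lesssim n^{-2}\log^7n .
$$
The quantity to be estimated is $P(uf_\theta)=2Pu+\sum_kb_k\theta_k$. The error of the algorithm is therefore
$$
\sum_{k\in A}b_k\xi_k-\sum_{k\in A}b_k\theta_k\one\{D_k=\emptyset\}-\sum_{k\notin A}b_k\theta_k .
$$
The second sum has mean absolute value at most $n^{-2}$, and the third is at most $1/n$ in absolute value. Thus $R_n^1\le BR_n^\pm\lesssim n^{-1}\log^{7/2}n$.

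For $q\ge2$, compute the learner $\hat f$ of part (i) on $\S_1$. It takes countably many values. Write
$$
f^q=q\hat f^{q-1}f-(q-1)\hat f^q+\varrho,\qquad|\varrho|\le C(f-\hat f)^2 .
$$
On $\S_2$, estimate $P(wq\hat f^{q-1}f)$ by Algorithm~\ref{alg:median}, after rescaling the bounded weight. The term $P(w\hat f^q)$ is known. Estimate $P(w\varrho)$ by its sample mean on $\S_2$. By \eqref{eq:pilot}, this last step has risk at most $Cn^{-1/2}\,\E\|f-\hat f\|_4^2\lesssim n^{-1/2-2\lambda}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exponents}}

\begin{proof}
The bound $\iota\ge\lambda+\frac12$ follows from \eqref{eq:upper}. Suppose that $\iota>\max\{1,\lambda+\frac12\}$, and choose $\alpha=\beta$ strictly between $\max\{\frac12,\lambda\}$ and $\iota-\frac12$. Theorem~\ref{thm:lower} then gives $e_n(\F,\|\cdot\|_1)\lesssim n^{-\alpha}$, which contradicts Lemma~\ref{lem:learn}.

For the last claim, let $s\in[\lambda,\frac12]$, and let $\mathcal H_s$ be the unit ball of $s$-H\"older functions on $[0,1]$, with uniform source. Nearest-neighbor interpolation learns this class at rate $n^{-s}$. Calibration therefore estimates its integrals against bounded weights at rate $n^{-1/2-s}$. This rate cannot be improved for the weight $1$ \citep{bakhvalov,novak}.

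Take the disjoint union of $[0,1]$ and the space of Section~\ref{sec:counter}, and give each part probability $1/2$. Let $\F$ consist of the functions whose two restrictions lie in $\mathcal H_s$ and $\F_\lambda$. Each part receives at least $n/4$ observations, except with exponentially small probability, so the upper bounds for the two parts add. The lower bounds for either part carry over by fixing the function on the other part. Hence $\F$ satisfies Assumption~\ref{ass:rate} with $r_n=n^{-\lambda}$, and
$$
n^{-1/2-s}\lesssim R_n^1\lesssim n^{-1/2-s}+n^{-1}\log^{7/2}n .
$$
So $\iota=s+\frac12$, which ranges over $[\lambda+\frac12,1]$.
\end{proof}

\end{document}
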